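# A Continuum Kohonen String with Geometrically Shrinking Neighborhood Converges Almost Surely to a Peano Curve

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Kohonen algorithm, in any dimension of units and stimuli, with a Lipschitz and rapidly decaying neighborhood function (for instance a Gaussian) whose radius decreases geometrically. The learning rate stays away from 0 and 1, the initial state is Lipschitz, and the stimuli distribution is Ahlfors regular of dimension $D\ge1$. For a continuum of units we prove *a.s.* uniform convergence, at rate $t^{-1/D}$ up to logarithms, to a continuous map whose range contains the support. For the string in the unit square with uniform stimuli, the limit is a Peano curve. If $D>1$, the string eventually approximates the stimuli within a constant factor of the best curve of the same length. The estimates hold uniformly for finite networks stopped when the radius reaches the mesh.

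## 1 Introduction.

Benaïm, Fort and Pagès [1] proved that the ordered one-dimensional Kohonen algorithm converges *a.s.* under a log-concavity assumption. They named the string in the unit square as the simplest case beyond the reach of order and monotonicity. In this case Kohonen's simulations [9] show a string that folds more and more finely and comes to resemble a Peano curve.

We prove that a Peano curve does arise as an *a.s.* limit. This requires letting the resolution of the network tend to infinity. We therefore let the neighborhood shrink, as is done in practice, and we allow a continuum of units, as Ritter and Schulten do [11]. The radius decreases geometrically, with a ratio as close to 1 as one likes, and the learning rate does not tend to 0. The proof is pathwise and uses no O.D.E. It does not cover a fixed neighborhood.

Here is the model. The set of units is $I=\{0,\frac1n,\dots,1\}^m$, or $I=[0,1]^m$ if $n=\infty$. A *string* is the case $m=1$. The stimuli $\omega^t$, $t\ge1$, are i.i.d., with distribution $\mu$ and support $S\subset[0,1]^d$. The state at time $t$ is a map $X^t:I\to[0,1]^d$. Step $t$ has two phases.

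(i) Competitive phase: choose any unit $u^t$ which minimizes $|\omega^t-X^{t-1}(u)|$. We call the minimum $\delta_t$.

(ii) Cooperative phase:
$$X^t(u)=X^{t-1}(u)+a_t(u)\big(\omega^t-X^{t-1}(u)\big),\qquad a_t(u)=\varepsilon_t\,\sigma\big(|u-u^t|/\rho_t\big).$$

The radii $\rho_t>0$ decrease. We stop at $T_n=\sup\{t:\rho_t\ge1/n\}$, with $T_\infty=\infty$. Unless otherwise stated we assume:

- $(H_\sigma)$ $\sigma$ is Lipschitz and non increasing, $\sigma(0)=1$, $\sigma(\infty)=0$, and $|\sigma'(y)|\le\ell(1+y)^{-5}$ a.e. Gaussian, exponential and triangular functions qualify; the step function does not.
- $(H_\varepsilon)$ $\varepsilon\le\varepsilon_t\le1-\varepsilon$ for some $\varepsilon>0$.
- $(H_0)$ $X^0$ is $\Lambda$-Lipschitz.
- $(H_\mu)$ For some $D\ge1$ and $\kappa\ge1$, $\ \kappa^{-1}r^D\le\mu(B(z,r))\le\kappa r^D$ for all $z\in S$ and $0<r\le1$.
- $(H_\rho^N)$ For some $q<1$, $\ \rho_t\le q\rho_{t-1}$ if $t\le N$, and $\log(\rho_{t-1}/\rho_t)\ge(\log t)^{4D+8}/t$ if $t>N$.

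Assumption $(H_\mu)$ holds with $D=d$ for a density bounded above and below on a convex body. It also covers such densities on compact submanifolds. Geometric shrinking is the case $N=\infty$; a finite $N$ allows a much slower decay later on.

Positive constants $c,C$ depend only on the *data* $d,m,\mu,\sigma,\varepsilon,q,\rho_0,\Lambda$. In particular they do not depend on $n$ or $N$.

## 2 Previous results

- *Self-organization.* In dimension 1 the ordered states are absorbing, and they are reached *a.s.* when the learning rate is constant [3], [2]. Fort and Pagès [8] showed that this strong organization fails for the two-neighbor string in the square. For grids, Flanagan [6] showed that an organized state is reached with positive probability.

- *Convergence.* The theorem of [1] is one-dimensional. In higher dimension, the local stability of special equilibria has been studied [12], [7]. Without neighbors the algorithm is a stochastic gradient method, and more is known [4], [5]. These results concern a time-invariant neighborhood, as the survey [4] stresses. The recent paper [10] still describes the convergence guarantees for self-organizing maps as one-dimensional. We know of no published proof of convergence to a space-filling curve.

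- *Borrowed ideas.* Forcing a good state by a finite pattern of stimuli is the method of [3]. Our length estimate follows the analysis of insertion heuristics for the travelling salesman [13] and of sequential nearest-neighbor connection [14].

## 3 *A.s.* convergence toward a space-filling map.

Let $L_t$ be the Lipschitz constant of $X^t$, and let
$$H_t=\sup_{z\in S}\operatorname{dist}(z,X^t(I))$$
be the radius of the largest hole. Each stimulus pulls the network into a hole, but it may open other holes by dragging the neighbors of the winner. We control this in three steps:

– a finite pattern of stimuli makes both $H_t$ and $\rho_tL_t$ small;

– from such a state, convergence holds along every well spread sequence of stimuli;

– an i.i.d. sequence *a.s.* contains that pattern followed by a well spread sequence.

**Proposition 1** *For every $\eta>0$ there are open balls $B_1,\dots,B_k$, centered in $S$ and depending only on $\eta$ and the data, with the following property. If $s+k\le\min(N,T_n)$ and $\omega^{s+i}\in B_i$ for $1\le i\le k$, then*
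$$\rho_{s+k}L_{s+k}\le\eta,\qquad H_t\le\eta\quad\text{for } s+k\le t\le\min(N,T_n).$$
*Assumption $(H_\mu)$ is not needed.*

Set
$$\lambda_t=\log t,\qquad R_t=(\lambda_t^2/t)^{1/D},\qquad h_t=\lfloor t/\lambda_t^{4D+6}\rfloor .$$
Call a time $s$ *isolated* if $|\omega^{s'}-\omega^s|>\lambda_s^4R_s$ for all $s<s'\le s+h_s$. Given an integer $t_0$, let
$$J_t=\{s:\ \max(t_0,\,t-2\lambda_th_t)<s\le t\}.$$
A sequence $(\omega^s)_{s>t_0}$ in $S$ is *well spread* if the following hold.

(a) For $t>t_0$, no ball of radius $\lambda_t^4R_t$ contains $\omega^s$ for more than $\lambda_t$ times $s\in J_t$.

(b) For $t>2t_0$ and $z\in S$, at least $\lambda_t$ isolated times $s\in(t/2,t]$ satisfy $|\omega^s-z|\le\varepsilon R_t/8$.

(c) For $t\ge t_0$, every increasing sequence of times in $(t,2t]$ whose consecutive stimuli are at most $7\lambda_tR_t$ apart has at most $\lambda_t^{D+3}$ terms.

**Proposition 2** *Let $t_0$ be large enough, depending on the data. Start the algorithm at time $t_0$, and replace $(H_0)$ and $(H_\rho^N)$ by*
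$$\max(H_{t_0},\ \rho_{t_0}L_{t_0},\ \rho_{t_0})\le t_0^{-6},\qquad \log\frac{\rho_{t-1}}{\rho_t}\ge\frac{\lambda_t^{4D+8}}{2t}\quad(t>t_0).\tag{1}$$
*If the stimuli are well spread, then for $t_0\le t\le t'\le T_n$,*
$$H_t\le R_t,\qquad\|X^{t'}-X^t\|_\infty\le C\lambda_t^{D+6}\,t^{-1/D}.$$

**Proposition 3** *For $t_0$ large enough, i.i.d. stimuli are well spread with probability at least $1/2$.*

These propositions lead to the main result.

**Theorem 4** *Assume $(H_\sigma)$, $(H_\varepsilon)$, $(H_0)$ and $(H_\mu)$. There is an a.s. finite random time $\tau$, determined by the stimuli and the data, with the following property. If $(H_\rho^N)$ holds with $N\ge\tau$, then for every $n\le\infty$ and all integers $\tau\le t\le t'\le T_n$,*
$$H_t\le C\Big(\frac{\log^2t}{t}\Big)^{1/D},\qquad\|X^{t'}-X^t\|_\infty\le C\,\frac{(\log t)^{D+6}}{t^{1/D}}.\tag{2}$$
*In particular, if $n=N=\infty$, then a.s. $X^t$ converges uniformly to a continuous map $X^\infty$ whose range contains $S$. The range equals $S$ if $S$ is convex and contains $X^0(I)$. For the string in the unit square, with a density bounded above and below, $X^\infty$ is a Peano curve.*

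On a finite network, a preliminary phase removes the need for $(H_0)$.

**Corollary 5** *Assume $(H_\sigma)$, $(H_\varepsilon)$ and $(H_\mu)$, and let $p<1$. For every large finite $n$ there is a deterministic non increasing sequence of radii such that, from arbitrary initial weights and with probability at least $p$, the final state has the following property. The largest hole, and all distances between the weights of adjacent units, are at most $\exp(-c(\log n)^{1/(4D+9)})$.*

For a string, let $\operatorname{len}X^t$ be its length, polygonal if $n<\infty$. For a set $\Gamma$, let $e(\Gamma)=\int\operatorname{dist}(\omega,\Gamma)\,\mu(d\omega)$.

**Theorem 6** *In Theorem 4, let $m=1$, $D>1$ and $N\ge\tau$. There is an a.s. finite time $\tau'$, independent of $n$, such that for $\tau'\le t\le T_n$,*
$$\operatorname{len}X^t\le Ct^{1-1/D},\qquad ct^{-1/D}\le e(X^t(I))\le Ct^{-1/D},$$
*and $e(X^t(I))\le Ce(\Gamma)$ for every curve $\Gamma$ of length at most $\operatorname{len}X^t$.*

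When $n=N=\infty$ we have $\|X^\infty-X^t\|_\infty\ge e(X^t(I))$. So for strings with $D>1$ the exponent in (2) is sharp.

Under other assumptions we obtain filling, without uniform convergence.

**Theorem 7** *Assume $(H_\sigma)$, $(H_0)$ and $n=N=\infty$. Then $H_t\to0$ a.s. in each of the following cases.*

*(i) $(H_\varepsilon)$ holds and $\mu$ is arbitrary.*

*(ii) $S$ is a convex body on which $\mu$ has a density bounded below, ties are broken by a measurable non anticipating rule, and*
$$1>\varepsilon_t\downarrow0,\qquad\varepsilon_{t+1}/\varepsilon_t\to1,\qquad\sum_t\varepsilon_t^{(d+1)/2}=\infty .$$

In the square, (ii) includes the Robbins–Monro rates $(t+1)^{-\alpha}$ with $1/2<\alpha\le2/3$.

## 4 Proofs

### 4.1 Two elementary facts

For any units $u,v$,
$$X^t(u)-X^t(v)=(1-a_t(u))\big(X^{t-1}(u)-X^{t-1}(v)\big)+(a_t(u)-a_t(v))\big(\omega^t-X^{t-1}(v)\big).\tag{3}$$
Hence
$$L_t\le L_{t-1}+\ell\sqrt d\,\varepsilon_t/\rho_t.\tag{4}$$

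Next, $\sigma(y)\le\ell y^{-4}$. So a unit at distance at least $M\rho_s$ from $u^s$ moves by at most $\ell\sqrt d\,\varepsilon_sM^{-4}$ at step $s$. Near every unit there is one which stays far from the winners.

**Lemma 8** *Let $A$ be a set of times not exceeding $T_n$. Let $M_s\ge1$ satisfy $w:=3\sum_{s\in A}M_s\rho_s\le1/2$. For every $u\in I$ there is $v\in I$ such that $|v-u|\le w$ and $|v-u^s|\ge M_s\rho_s$ for all $s\in A$.*

*Proof.* We may assume $A\neq\emptyset$. Take a segment of length $w$ in the cube, starting at $u$ and parallel to an axis. The balls $B(u^s,M_s\rho_s)$ cover a length at most $2w/3$ of it, which settles the case $n=\infty$. If $n<\infty$, the segment contains more than $wn$ units. The ball of index $s$ contains at most $2M_s\rho_sn+1\le3M_s\rho_sn$ of them, so one unit is left. ∎

### 4.2 Proof of Proposition 1

By (4), $\rho_tL_t\le\Lambda_1:=\rho_0\Lambda+\ell\sqrt d/(1-q)$ for $t\le N$. Fix $z\in S$ and a small $\zeta>0$. Consider a run of consecutive stimuli in $B(z,\gamma)$, where $\gamma$ is chosen below. Put $g_t(u)=|X^t(u)-z|$. During the run,
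$$\varepsilon g_{t-1}-\gamma\le g_t\le\max(g_{t-1},\gamma),\qquad\min g_t\le(1-\varepsilon)\min g_{t-1}+2\gamma .\tag{5}$$
The last inequality is obtained by evaluating $g_t$ at the winner. After a number of steps depending only on $\gamma$ and the data, we therefore have $\min g_{t-1}\le3\gamma/\varepsilon$, and so $g_{t-1}(u^t)\le5\gamma/\varepsilon$.

Fix $j$ and $M$, and wait $j$ more steps. Using the first inequality of (5) backwards, we get $g_{t-1-j}(u^t)\le K_j\gamma$, where $K_j\ge1$ depends only on $j$ and $\varepsilon$. If $|v-u^t|\le M\rho_t$, it follows that $g_{t-1-j}(v)\le K_j\gamma+\Lambda_1Mq^j$. The second inequality of (5) carries this bound forward, so
$$|\omega^t-X^{t-1}(v)|\le(K_j+1)\gamma+\Lambda_1Mq^j .$$

We insert this in (3) when one of the two units is within $M\rho_t$ of $u^t$. Otherwise we use $|\sigma'|\le\ell M^{-5}$ on $[M,\infty)$. This gives
$$\rho_tL_t\le q\rho_{t-1}L_{t-1}+\ell\big(\sqrt d\,M^{-5}+\Lambda_1Mq^j+(K_j+1)\gamma\big).$$
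Choose $M$, then $j$, then $\gamma$, so that the last term is at most $(1-q)\zeta/2$ and $3\gamma/\varepsilon\le\zeta$. Take the run long enough, depending only on $\zeta$ and the data. At its final time $t$,
$$\rho_tL_t\le\zeta,\qquad\min g_t\le\zeta,\qquad\rho_t\le\zeta .$$

Apply Lemma 8 to a minimizer of $g_t$, with $M_{t+i}=i\zeta^{-1/2}$ for $t<t+i\le\min(N,T_n)$. Here $w\le C\zeta^{-1/2}\rho_t\le1/2$. The resulting unit is within $C\sqrt\zeta$ of $z$ at time $t$. It then moves by at most $C\zeta^2$ up to time $\min(N,T_n)$.

Finally, concatenate such runs for the points $z$ of a finite $\eta/2$-net of $S$, and take $\zeta$ small enough. ∎

### 4.3 Proof of Proposition 2

Define the *window* and the *amplitude* of step $t$ by
$$W_t=\{u\in I:|u-u^t|<t\rho_t\},\qquad b_t=\sup_{u\in W_t}|\omega^t-X^{t-1}(u)|.$$
We call *drift* the motion of a unit during the steps whose window does not contain it. The total drift after time $s\ge t_0$ is at most $\ell\sqrt d\sum_{t>s}t^{-4}\le s^{-2}$.

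By (1), $t^{10}\rho_t$ is non increasing. Together with (4), this gives
$$3\sum_{s\ge t}s\rho_s\le t^2\rho_t\le\tfrac12,\qquad\rho_tL_t\le t^2.\tag{6}$$
Also $\log(\rho_s/\rho_{s+h_s})\ge\lambda_s^2/8$, so $t^2\rho_t\le s^{-5}\rho_s$ whenever $t\ge s+h_s$. Consequently,
$$t^2\rho_tL_s\le s^{-3}\qquad\text{if } t\ge s+h_s,\ \text{ or if } s=t_0\le t.\tag{7}$$

We prove by induction on $t>t_0$ that
$$b_t\le3\lambda_tR_t,\qquad H_t\le R_t.\tag{8}$$
Write $\lambda,R,h$ for $\lambda_t,R_t,h_t$, and note that $R\ge\lambda^2/t$. By (1) and the induction hypothesis, $\delta_s\le H_{s-1}\le2R$ for $s\in J_t$, and $b_s\le6\lambda R$ for $s\in J_t\setminus\{t\}$.

*Step 1: a rough bound on $b_t$.* Fix a unit and list the times of $J_t\setminus\{t\}$ whose window contains it. Consecutive stimuli in this list are at most $13\lambda R$ apart, by the bounds on amplitude and drift. If there were more than $\lambda$ of them, the first $\lfloor\lambda\rfloor+1$ would contradict (a). So every unit travels at most $7\lambda^2R$ during the steps of $J_t\setminus\{t\}$.

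At time $\max(t_0,t-h)$, the image of $W_t$ has diameter at most $R$, by (7). Therefore
$$b_t\le2R+R+14\lambda^2R\le15\lambda^2R.$$
By following a unit common to two windows, we deduce that
$$s,s'\in J_t,\quad W_s\cap W_{s'}\ne\emptyset\quad\Longrightarrow\quad|\omega^s-\omega^{s'}|\le37\lambda^2R.\tag{9}$$

*Step 2: the bound on $b_t$ in (8).* We explore the past of $W_t$. Put $s_1=t$. Given $s_1>\dots>s_i$, let $V_i=W_{s_1}\cup\dots\cup W_{s_i}$. Let $s_{i+1}$ be the largest time $s$ such that
$$\max(t_0,s_i-h)<s<s_i\quad\text{and}\quad W_s\cap V_i\ne\emptyset.$$
If there is none, stop and put $k=i$.

If $k>\lambda$, the first $\lfloor\lambda\rfloor+1$ of these times lie in $J_t$. By (9) their stimuli are within $37\lambda^3R$ of $\omega^t$, which contradicts (a). So $k\le\lambda$.

Each window in the list meets one listed before it. Hence $\operatorname{diam}V_k\le s_k^2\rho_{s_k}$, by (6). At time $s_*=\max(t_0,s_k-h)\ge t/2$, the image of $V_k$ has diameter at most $s_*^{-3}$, by (7).

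Now let time run forward. Strictly between $s_*$ and $s_k$, the units of $V_k$ only drift. The same holds for $V_i$ strictly between $s_{i+1}$ and $s_i$. At step $s_i$, the new image of $V_i$ lies in the convex hull of its old image and of $\omega^{s_i}$. Since $V_i$ contains the winner, its image gains at most $\delta_{s_i}\le2R$ in diameter. As $V_{i-1}\subset V_i$ and $V_1=W_t$, we obtain
$$b_t\le s_*^{-3}+2s_*^{-2}+2kR\le3\lambda R .$$

*Step 3: isolated stimuli leave a lasting trace.* Let $s\in(t_0,t]$ be isolated, and put $p_s=X^s(u^s)$. For $s<s'\le\min(t,s+h_s)$, the windows $W_s$ and $W_{s'}$ are disjoint, by isolation and by (9) at time $s'$.

Apply Lemma 8 to $u^s$, with $M_{s'}=s'$ for $s+h_s<s'\le t$. It gives a unit $v$ outside these later windows, with $|v-u^s|\le s^{-5}\rho_s$. In particular $v\in W_s$, so $v$ only drifts from time $s$ to time $t$. Since $|X^s(v)-p_s|\le s^{-3}$,
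$$\operatorname{dist}(p_s,X^{s'}(I))\le2s^{-2}\qquad(s\le s'\le t).\tag{10}$$

*Step 4: the bound on $H_t$.* Suppose $t\le2t_0$. Apply Lemma 8 to each unit, with $M_s=s$ for $t_0<s\le t$. By (1), (6) and (7),
$$H_t\le t_0^{-6}+t_0^{-3}+t_0^{-2}\le R.$$

Suppose $t>2t_0$, and let $z\in S$. Let $r_1<\dots<r_j$, with $j\ge\lambda$, be the isolated times given by (b). Put $\gamma=\varepsilon R/8$ and $y_i=|p_{r_i}-z|$. The induction hypothesis gives $y_1\le4R$. By (10), $\delta_{r_{i+1}}\le\gamma+y_i+8t^{-2}$, so
$$y_{i+1}\le\gamma+(1-\varepsilon)\delta_{r_{i+1}}\le(1-\varepsilon)y_i+3\gamma .$$
Hence $y_j\le4R(1-\varepsilon)^{\lambda-1}+3R/8\le R/2$. One more use of (10) gives $\operatorname{dist}(z,X^t(I))\le R$. This completes the induction.

*Step 5: convergence.* Fix a unit and list the times of $(t,\min(2t,T_n)]$ whose window contains it. By (8), consecutive stimuli in this list are at most $7\lambda_tR_t$ apart. By (c), the unit travels at most $3\lambda_t^{D+4}R_t+t^{-2}$ during this period. Summing over $t,2t,4t,\dots$ and using $2/D\le2$ proves the proposition. ∎

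### 4.4 Proof of Proposition 3

By $(H_\mu)$, every ball of radius $r$ has mass at most $Cr^D$, and $S$ has an $r$-net of at most $Cr^{-D}$ points for $r\le\sqrt d$. It suffices to show that the probabilities of failure at time $t$ are summable, with bounds independent of $t_0$. We keep the notation $\lambda,R,h$.

(a) Failure requires a stimulus of index in $J_t$ with $\lfloor\lambda\rfloor$ others of index in $J_t$ within distance $2\lambda^4R$. We have $|J_t|(\lambda^4R)^D\le C\lambda^{-3}$. So the probability is at most $t(C\lambda^{-3})^{\lfloor\lambda\rfloor}$.

(b) Let $z$ belong to an $\varepsilon R/16$-net of $S$. Take at least $ct/h$ disjoint blocks of $2h$ consecutive times in $(t/2,t]$. Call a block good if one stimulus of its first half falls in $B(z,\varepsilon R/16)$ and all its other stimuli fall outside $B(z,3\lambda^4R)$. The time of that stimulus is then isolated.

Blocks are independent. Each is good with probability at least $chR^D$, because $h(\lambda^4R)^D\le\lambda^{-4}$. The mean number of good blocks is thus at least $c\lambda^2$. By Chernoff's bound and a union bound over the net, (b) fails with probability at most $Cte^{-c\lambda^2}$.

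(c) Put $k=\lfloor\lambda^{D+3}\rfloor+1$. A ball of radius $7\lambda R$ has mass at most $\pi=C\lambda^{D+2}/t$. The probability of failure is at most $\binom tk\pi^{k-1}\le t(C/\lambda)^k$. ∎

### 4.5 Proofs of Theorem 4 and Corollary 5

Fix $t_0$ as in Propositions 2 and 3. Take it so large that $q^{t_0}\rho_0\le t_0^{-6}$, and that $\log(1/q)\ge\lambda_t^{4D+8}/t$ for $t>t_0$. Let $B_1,\dots,B_k$ be given by Proposition 1 with $\eta=t_0^{-6}$.

For $\theta\ge k$, let $E_\theta$ be the event that the $k$ stimuli ending at time $\theta+t_0$ follow this pattern, and that $(\omega^{\theta+s})_{s>t_0}$ is well spread. By independence,
$$\mathbb P(E_\theta)\ge\tfrac12\prod_i\mu(B_i)>0.$$
These events are shifts of one another, and an i.i.d. sequence is ergodic. So *a.s.* one of them occurs. Let $\theta$ be the first such index and put $\tau=2(\theta+t_0)$.

Assume $\min(N,T_n)\ge\tau$, and relabel time $\theta+t$ as $t$. The first part of (1) holds by Proposition 1. The second part holds for $\theta+t\le N$ by the choice of $t_0$. If $\theta+t>N$, then $t\ge\theta$, and it follows from $(H_\rho^N)$.

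Proposition 2 is deterministic, so it applies although $\theta$ is not a stopping time. From time $\tau$ on, the two clocks differ by a factor at most 2. This gives (2).

If $n=N=\infty$, the continuous maps $X^t$ form a uniform Cauchy sequence. The range of the limit is compact, and contains $S$ because $H_t\to0$. It lies in the convex hull of $S\cup X^0(I)$. Theorem 4 is proved.

For Corollary 5, choose $\rho_0$ with $\sigma(\sqrt m/\rho_0)\ge1/2$, and first run $\lceil(2/\varepsilon)\log n\rceil$ steps at this radius. Initially $L\le n\sqrt d$. By (3), each step replaces $L$ by at most $(1-\varepsilon/2)L+\ell\sqrt d/\rho_0$. So $(H_0)$ then holds with $\Lambda$ independent of $n$.

Restart the clock and choose a large $N$ with $\mathbb P(\tau\le N)\ge p$. Put $\beta=4D+9$ and take
$$\rho_t=q^t\rho_0\quad(t\le N),\qquad\rho_t=\rho_N\exp(\lambda_N^\beta-\lambda_t^\beta)\quad(t>N).$$
These radii satisfy $(H_\rho^N)$. Let $t=\lfloor\exp((\tfrac12\log n)^{1/\beta})\rfloor$. For $n$ large, $N\le t\le T_n$, and $L_t\le n^{2/3}$ by (4). On $\{\tau\le N\}$, adjacent final weights are therefore at most $n^{-1/3}+C\lambda_t^{D+6}t^{-1/D}$ apart. The final holes are bounded by (2). ∎

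### 4.6 Proof of Theorem 6

*Growth of the length.* Write $\sigma(y)=\nu((y,\infty))$, where $\nu$ is a probability on $(0,\infty)$. Let $Y_y$ equal $\omega^t$ on the interval $|u-u^t|<y\rho_t$, and $X^{t-1}$ elsewhere. Then
$$X^t=(1-\varepsilon_t)X^{t-1}+\varepsilon_t\int Y_y\,\nu(dy).$$
Replacing $X^{t-1}$ on that interval by the constant $X^{t-1}(u^t)$ does not increase its total variation. Moving this constant to $\omega^t$ adds at most $2\delta_t$. By convexity of the total variation,
$$\operatorname{len}X^t\le\operatorname{len}X^{t-1}+2\delta_t.\tag{11}$$

*Two more properties of the stimuli.* We use the relabelled clock of §4.5. The following properties hold *a.s.* for all large $t$, for each fixed shift and hence for the shift $\theta$.

First, at most $CR_t^{-D}$ times of $(t/2,t]$ are not isolated. Indeed, a time $s$ fails to be isolated with probability at most $C\lambda_s^{-4}$. By Markov's inequality, more than $2^j/j^2$ such times lie in $(2^j,2^{j+1}]$ with probability at most $Cj^{-2}$. The Borel–Cantelli lemma applies.

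Second, for each $r=2^it^{-1/D}\le R_t$, $i\ge0$, partition $S$ into at most $Cr^{-D}$ Borel sets of diameter at most $r$. Then every union $A$ of these sets satisfies
$$Z_A:=\#\{s\in(t/2,t]:\omega^s\in A\}\ge t\mu(A)/4-C'r^{-D}.\tag{12}$$
Indeed, $\mathbb Ee^{-Z_A}\le e^{-t\mu(A)/4}$, and there are at most $2^{Cr^{-D}}$ unions. For $C'$ large, the probability of failure for given $t$ and $r$ is at most $e^{-r^{-D}}\le e^{-\lambda_t^2}$. This is summable over $t$ and $r$.

*A packing bound.* For an isolated time $s\in(t/2,t]$, let $\delta'_s$ be the distance from $\omega^s$ to the points $p_{s'}$ with $s'\in(t/2,s)$ isolated. We omit the first isolated time. By (10),
$$\max\big(\delta_s,\ \operatorname{dist}(\omega^s,X^t(I))\big)\le\delta'_s+8t^{-2}.$$
Suppose $r\le\delta'_s<2r$, with $r\ge t^{-1/D}$. Since $|p_s-\omega^s|\le(1-\varepsilon)\delta_s$, the point $p_s$ is within $3r$ of $S$ and at least $\varepsilon r/2$ away from these earlier points. By packing, at most $Cr^{-D}$ times have this property.

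Sum over $r,2r,4r,\dots$ and add the times that are not isolated. For $t^{-1/D}\le r\le3R_t$ we get
$$\#\big\{s\in(t/2,t]:\ \max\big(\delta_s,\operatorname{dist}(\omega^s,X^t(I))\big)>2r\big\}\le Cr^{-D}.\tag{13}$$

*Conclusion.* We have $\delta_s\le3R_t$ on $(t/2,t]$. Since $D>1$, integrating (13) gives $\sum_{t/2<s\le t}\delta_s\le Ct^{1-1/D}$. With (11), this proves the bound on the length for large $t$.

Let $A$ be the union of the sets of the partition which contain a point at distance more than $3r$ from $X^t(I)$. By (12) and (13), $\mu(A)\le Cr^{-D}/t$. Since $H_t\le R_t$, summing over $r$ gives $e(X^t(I))\le Ct^{-1/D}$.

Finally, the $r$-neighborhood of a curve $\Gamma$ of length $l$ has mass at most $C(1+l/r)r^D$. This is at most $1/2$ for $r=c(1+l)^{-1/(D-1)}$. So $e(\Gamma)\ge ct^{-1/D}$ whenever $l\le Ct^{1-1/D}$. This gives the remaining two assertions. ∎

### 4.7 Proof of Theorem 7

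(i) For each $\eta=1/j$, the pattern of Proposition 1 occurs *a.s.*

(ii) Fix a ball $B(z,r)\subset S$ and put $G_t=\operatorname{dist}(z,X^t(I))$. Here constants may also depend on $r$ and on $(\varepsilon_t)$. By (4) and $\varepsilon_{t+1}/\varepsilon_t\to1$, we have $\rho_tL_t\le C\varepsilon_t$. Lemma 8 with $M_{t+i}=i$ gives, for large $t$,
$$G_{t'}\le G_t+C\varepsilon_t\qquad(t'\ge t).\tag{14}$$

Suppose $G_{t-1}>r$, and let $p$ be a point of $X^{t-1}(I)$ nearest to $z$, chosen measurably. Put
$$A_t=\{\omega\in B(z,r/2):\ |\omega-z|+|\omega-p|\le G_{t-1}+\varepsilon_tr/4\}.$$
This set contains the cylinder of radius $r\sqrt{\varepsilon_t}/4$ around the part of $[z,p]$ at distance between $r/4$ and $3r/8$ from $z$. So $\mu(A_t)\ge c\varepsilon_t^{(d-1)/2}$.

Call $t$ a success if $G_{t-1}>r$, $\omega^t\in A_t$, and the next $k$ stimuli lie in $B(z,r/2)$, where $k$ is fixed below. At a success, $|\omega^t-p|\ge r/2$, and so
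$$|X^t(u^t)-z|\le|\omega^t-z|+(1-\varepsilon_t)|\omega^t-p|\le G_{t-1}-\varepsilon_tr/4 .$$
The units within $c\rho_t$ of $u^t$ then have their weights in $B(z,G_{t-1}-\varepsilon_tr/6)$. By convexity, they stay there during the next $k$ steps.

Apply Lemma 8 to $u^t$ with $M_{t+k+i}=Mi$, $i\ge1$. Choose $M$ so that the resulting unit moves by at most $\varepsilon_tr/24$ after time $t+k$. Then choose $k$ so that $w\le CMq^k\rho_t\le c\rho_t$. For large $t$, a success thus implies
$$G_{t'}\le G_{t-1}-\varepsilon_tr/8\qquad(t'\ge t+k).$$

Consider only the times $t$ that are multiples of $k+1$. The sum of $\varepsilon_t$ over the successes among them is finite. Given the past, a success has probability at least $c\varepsilon_t^{(d-1)/2}\mathbf 1_{\{G_{t-1}>r\}}$. A series of bounded, non negative, adapted variables converges if and only if the series of their conditional means does (Lévy). Hence, *a.s.*,
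$$\sum_{t\in(k+1)\mathbb N}\varepsilon_t^{(d+1)/2}\,\mathbf 1_{\{G_{t-1}>r\}}<\infty.$$
Since $(\varepsilon_t)$ is monotone, the same series without the indicator diverges. So $G_t\le r$ infinitely often, and $\limsup G_t\le r$ by (14).

Let $r\to0$ along a sequence, and let $z$ range over a countable dense set of interior points of $S$. The functions $\operatorname{dist}(\cdot,X^t(I))$ are 1-Lipschitz, so $H_t\to0$. ∎

## 5 Conclusion.

With a geometrically shrinking neighborhood and a non vanishing learning rate, the continuum string in the unit square converges *a.s.* to a Peano curve. Along the way it is within a constant factor of the best curve of its length. The convergence proof needs neither an absorbing order nor log-concavity, and it is the same in all dimensions.

The method does need fast shrinking. A large finite network receives far fewer stimuli than it has units, and the bound of Corollary 5 is far from the optimal quantization rate in $n$. Radii that decrease like a power of $t$ are not covered. For Robbins–Monro learning rates we have proved filling only, in the range of Theorem 7, and uniform convergence remains open.
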